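# A Chernoff–Savage theorem for generalized Bayesian pseudo-Huber regression with a learned robustness parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled pseudo-Huber (SPH) regression places a prior on a parameter that moves the loss between $\ell_1$ and $\ell_2$. The posterior chooses this parameter to fit the error density, a criterion that does not involve the variance of the resulting regression estimator. We ask whether the choice can be worse than least squares. We prove that, when a scale parameter is also learned, it cannot be worse for any bounded, symmetric, unimodal error density with finite variance. The posterior mean is asymptotically at least as efficient as least squares, and strictly more efficient whenever the kurtosis exceeds 3. The worst-case efficiency falls to $1/3$ if the scale is fixed, and to $0$ if unimodality is dropped. The guarantee fails for the Student-$t$ and log-cosh likelihoods, and the pseudo-Huber loss lies exactly on the boundary of a necessary condition for it.

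## 1 Introduction

A robust regression method usually gives up some efficiency under light-tailed errors in exchange for protection under heavy-tailed ones (Huber, 1964). A common way of trying to avoid this loss is to let the data choose the degree of robustness. Consider the linear model
$$y_i=\mathbf x_i^T\boldsymbol\beta_0+\varepsilon_i,\qquad 1\le i\le n.$$
Chakraborty, Khare and Michailidis (2024), henceforth CKM, build a working likelihood from the SPH loss
$$\ell_\alpha(t)=\sqrt{1+\alpha^2}\,\big(\sqrt{\alpha^2+t^2}-\alpha\big),\qquad \ell_0(t)=|t|,\qquad \ell_\infty(t)=t^2/2,$$
and put a prior on $\alpha$. In their simulations the posterior follows $\ell_2$ regression under thin tails and improves on it otherwise. Their theorems concern a deterministic sequence $\alpha_n\to\infty$, so they do not address this behavior. *Can learning $\alpha$ ever be worse than least squares?*

We briefly review what is known. Distribution-free efficiency bounds are classical for rank methods. Relative to least squares, the Wilcoxon procedure has efficiency at least $0.864$, and the median has efficiency at least $1/3$ under symmetric unimodal laws (Hodges and Lehmann, 1956). Normal scores have efficiency at least $1$ (Chernoff and Savage, 1958). An $M$-estimator can be tuned by minimizing its estimated variance, over Huber losses (Wang et al., 2007) or over all convex losses (Feng et al., 2024). The comparison with least squares is then built into the criterion.

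Likelihood-based tuning has no such built-in protection. It is used in partially adaptive estimation (McDonald and Newey, 1988; Fiorentini and Sentana, 2019), in Student-$t$ regression (Ng et al., 2026), for the loss family of Barron (2019), and for the Bayesian Huberized lasso (Kawakami and Hashimoto, 2023). Under misspecification it selects a Kullback–Leibler projection (Berk, 1966). Feng et al. (2024) show that such a projection can give a markedly suboptimal estimator. We know of no earlier Chernoff–Savage bound for a likelihood-tuned pseudo-Huber estimator, or for the other robust families just listed.

The *first contribution* of this paper is such a bound (Theorem 1). At every Kullback–Leibler projection of a symmetric unimodal law onto the SPH family with unknown scale, the sandwich variance is at most the error variance. The *second contribution* transfers the bound to the fully Bayesian posterior mean (Theorem 2). The predictors may be serially correlated, and the projection need not be unique or interior. The *third contribution* shows what the bound depends on: the scale parameter, unimodality, and the form of the loss (Theorems 3 and 4).

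Section 2 describes the model and Section 3 states the results. All proofs are in the Supplement.

**Notation:** $K_0,K_1$ are modified Bessel functions of the second kind, and $\varrho=K_0/K_1$. A generic error is denoted by $\varepsilon$, and $S=E\varepsilon^2\in(0,\infty)$ throughout. The constant $C$ may change from line to line.

## 2 SPH regression with a learned robustness parameter

Let $\psi_\alpha=\ell_\alpha'$. For fixed $t>0$, the value $\psi_\alpha(t)$ moves continuously and monotonically from $1$ to $t$ as $\alpha$ goes from $0$ to $\infty$. In particular,
$$|t|-\tfrac12\le \ell_\alpha(t)\le |t|+\tfrac12t^2. \tag{1}$$
For $\theta=(\alpha,\sigma)\in\Theta=[0,\infty]\times(0,\infty)$, the working error density is $f_\theta(t)\propto\exp\{-\ell_\alpha(t/\sigma)\}$. This is the CKM model with its optional global scale $\sigma$.

Put $\delta=\alpha\sigma$ and $a=\alpha\sqrt{1+\alpha^2}$. For $0<\alpha<\infty$,
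$$f_\theta(t)=\frac{\exp\{-a\sqrt{1+t^2/\delta^2}\}}{2\delta K_1(a)},$$
which is the symmetric hyperbolic density of Barndorff-Nielsen (1977).

The cross-entropy $L(\theta)=-E\log f_\theta(\varepsilon)$ is continuous on $\Theta$, and (1) gives
$$L(\theta)\ge\log\sigma+E|\varepsilon|/\sigma-C. \tag{2}$$
Hence its set of minimizers $\Theta_*$ is nonempty and compact. We call these minimizers *pseudo-true*.

**Proposition 1.** *Let $\theta\in\Theta_*$ have $0<\alpha<\infty$, and put $R=\sqrt{1+\varepsilon^2/\delta^2}$. Then*
$$ER^{-1}=\varrho(a),\qquad ER=\varrho(a)+1/a. \tag{3}$$

### 2.1 Asymptotic relative efficiency

We have $\ell_\alpha(t/\sigma)=k_\theta\,\ell_\delta(t)$, where $k_\theta=\sigma^{-1}\{(1+\alpha^2)/(1+\delta^2)\}^{1/2}$ extends to a positive continuous function on $\Theta$. The associated $M$-estimator therefore depends only on $\delta$. Its variance factor is
$$V(\delta)=E\psi_\delta^2(\varepsilon)/B_\delta^2,\qquad B_\delta=E\psi_\delta'(\varepsilon).$$
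At $\delta=0$ we set $B_0=2f_0(0)$, where $f_0$ is the error density. Least squares has $V(\infty)=S$. For $0<\delta<\infty$ the relative efficiency is
$$\frac{S}{V(\delta)}=\frac{(ER^{-3})^2\,(ER^2-1)}{1-ER^{-2}}. \tag{4}$$
The likelihood fixes the two moments in (3), while the efficiency depends on three other moments.

## 3 Theoretical guarantees

### 3.1 Efficiency at the pseudo-true parameter

• **Assumption A1** - The errors are iid with finite variance. Their density $f_0$ is bounded, symmetric and nonincreasing on $[0,\infty)$, with $f_0(0)=f_0(0+)$.

**Theorem 1** (*Dominance over least squares*). *Let $(\alpha_*,\sigma_*)\in\Theta_*$ and $\delta_*=\alpha_*\sigma_*$.*

*(a) Under Assumption A1, $V(\delta_*)\le S$, with equality if and only if $\alpha_*=\infty$.*

*(b) If $6/5\le\alpha_*<\infty$, then $V(\delta_*)<S$ with no shape assumption on the error law.*

*(c) If $3S^2<E\varepsilon^4\le\infty$, then $\alpha_*<\infty$.*

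Thus, under Assumption A1, every departure from least squares that the likelihood makes in the limit is a strict improvement.

### 3.2 Efficiency of the posterior mean

• **Assumption A2** - The dimension $p$ is fixed. The predictors are independent of the errors, and $n^{-1}\sum_{i\le n}\mathbf x_i\mathbf x_i^T\to\Gamma$ almost surely, for a fixed positive definite matrix $\Gamma$.

This allows an intercept and stationary ergodic predictors with finite second moments.

• **Assumption A3** - The priors on $\boldsymbol\beta$ and $\theta$ are independent and proper. The first has a bounded, continuous, positive density and a finite mean. The second charges every nonempty open subset of $\Theta$.

A Gaussian prior on $\boldsymbol\beta$, a gamma prior on $\alpha^2$ and an inverse gamma prior on $\sigma^2$, as in Section 2.1 of CKM, satisfy Assumption A3.

**Theorem 2** (*Dominance of the posterior mean*). *Let $\hat{\boldsymbol\beta}_n$ be the posterior mean. Under Assumptions A1–A3, there are random points $(\alpha_n,\sigma_n)\in\Theta_*$ such that, with $\delta_n=\alpha_n\sigma_n$,*
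$$\sqrt{n/V(\delta_n)}\,(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)\ \xrightarrow{d}\ \mathcal N_p(0,\Gamma^{-1}).$$
*Moreover $V(\delta_n)\le\max_{\Theta_*}V\le S$, and the last inequality is strict if the kurtosis exceeds 3. Consequently, for every convex Borel set $D$ containing the origin,*
$$\liminf_n P\{\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)\in D\}\ \ge\ \lim_n P\{\sqrt n(\hat{\boldsymbol\beta}_{LS}-\boldsymbol\beta_0)\in D\}.$$

*Remark.* When $\Theta_*$ is a single regular interior point, asymptotic normality is a standard consequence of misspecified Bayesian theory (Kleijn and van der Vaart, 2012). Theorem 2 also covers ties and boundary points. The latter include Gaussian and Laplace errors.

### 3.3 The roles of the scale, of unimodality and of the loss

**Theorem 3** (*Worst cases without the assumptions*).

*(a) Fix $\sigma=1$ and let $\alpha_*$ minimize $L(\alpha,1)$. The infimum of $S/V(\alpha_*)$ over laws satisfying Assumption A1 is $1/3$.*

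*(b) With $\sigma$ learned, the infimum of $S/V(\delta_*)$ over all symmetric laws with finite variance is $0$.*

*Remark.* The simulations of CKM fix $\sigma=1$. By Theorems 1 and 3(a), including their optional scale parameter raises the worst-case efficiency from $1/3$ to $1$.

*Remark.* There is no analogous guarantee against $\ell_1$ regression. Mix a vanishing fraction of a sufficiently narrow uniform law into standard normal errors. Then $\Theta_*$ approaches $(\infty,1)$ and $V(\delta_*)\to1$, while $V(0)\to0$.

Next, consider other shape–scale families that contain the normal laws. Let
$$f_{\eta,\lambda}(t)\propto\exp\{-\lambda\, g(\eta t^2)/\eta\},\qquad \eta\ge0,\ \lambda>0, \tag{5}$$
over all parameters for which this is integrable. The value $\eta=0$ means $\mathcal N(0,1/\lambda)$.

• **Assumption B1** - $g$ is smooth on $[0,\infty)$ and $g(0)=0$. Its derivative is positive, strictly decreasing and strictly convex, with
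$$2g'(s)=1-s+\gamma s^2+O(s^3)\quad\text{as } s\to0.$$
Also, $\liminf_{s\to\infty}sg'(s)>0$ and $\liminf_{s\to\infty}g'(s)/g'(2s)>1$.

**Theorem 4** (*The pseudo-Huber loss is a boundary case*). *Suppose Assumption B1 holds with $\gamma<3/2$. Then there is a mixture of two centered uniform laws for which pseudo-true parameters in (5) exist, and each of them gives a sandwich variance strictly larger than $S$.*

The Student-$t$ family has $\gamma=1$ and the log-cosh family has $\gamma=6/5$, so both fail. The losses with $2g'(s)=(1+s/k)^{-k}$, $0<k\le1$, belong to the family of Barron (2019) and have $\gamma=(k+1)/(2k)$. The pseudo-Huber loss is the case $k=1/2$, where $\gamma=3/2$. Dominance holds there, and fails for every $k\in(1/2,1]$.

## 4 Concluding Remarks

For symmetric unimodal errors, an SPH posterior that learns both shape and scale loses no asymptotic efficiency relative to least squares. The same procedure with a Student-$t$ likelihood can lose some.

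The results concern point estimation with fixed $p$ and independent errors. They do not assert that unadjusted credible sets have nominal coverage. When both errors and predictors are serially correlated, the comparison involves long-run covariances, and we leave that case open.

---

# Supplement

## S.1 Technical Developments

We use the following facts from Abramowitz and Stegun (1964, §§9.6–9.7):

- $K_0'=-K_1$ and $K_1'=-K_0-K_1/a$;
- $\varrho(a)\sim a\log(1/a)$ as $a\to0$;
- $\varrho(a)=1-\frac1{2a}+\frac3{8a^2}+O(a^{-3})$ as $a\to\infty$.

**Proof of Proposition 1.** In the coordinates $(a,\delta)$, we have $L=aER+\log\{2\delta K_1(a)\}$. Differentiating in $a$ gives $ER=\varrho(a)+1/a$. Differentiating in $\log\delta$ gives $aE(R-R^{-1})=1$. $\square$

Write $u=\varrho(a)$, $v=u+1/a$ and $d=uv-1$. The Bessel identities give $\varrho'(a)=d$. Applying (3) to errors with density $f_\theta$ shows that $d=ER\,ER^{-1}-1>0$. So $\varrho$ increases from $0$ to $1$.

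**Lemma S.1.** *For all $a>0$, $d>2(1-u)^2$. If $a\ge20/11$, then $u>4/5$.*

*Proof.* Let
$$A(u)=\frac{u}{(1-u)(3-u)}=\frac1{2(1-u)}-\frac3{2(3-u)},$$
which is increasing on $(0,1)$. The first claim is equivalent to $F(a):=A(\varrho(a))-a>0$.

Wherever $F\le0$ we have $d\le2(1-u)^2$, and hence
$$F'=A'(u)\,d-1\le-3(1-u)^2/(3-u)^2<0.$$
So if $F\le0$ at some point, then $F$ is negative and decreasing beyond that point. This is impossible, because the expansion of $\varrho$ gives $F(a)\to0$ as $a\to\infty$. The second claim follows from $A(4/5)=20/11$. $\square$

Let $\mu(ds)=(s^2-1)^{-1/2}ds$ on $(1,\infty)$, and define
$$G(t)=\frac{\operatorname{arcosh}t}{\sqrt{t^2-1}}=\int\frac{\mu(ds)}{t+s},\qquad t\ge1.$$
This function decreases from $1$ to $0$ and satisfies $(t^2-1)G'=1-tG$. Also,
$$\int(1+s)^{-2}d\mu=\tfrac13,\qquad \int(1+s)^{-3}d\mu=\tfrac2{15}.$$
Define
$$c(a)=\varrho(a)+\frac2a,\qquad t(a)=G^{-1}(\varrho(a)),\qquad r(a)=\frac{c(a)-t(a)}{t(a)-1}.$$

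**Lemma S.2.** *Both $t(a)$ and $r(a)$ are decreasing in $a$.*

*Proof.* The first claim is immediate. For the second, regard $h=1/a$ as a function of $t\in(1,\infty)$, so that $u=G(t)$. The differential equations for $\varrho$ and $G$ give
$$h'=\frac{h^2(tu-1)}{d\,(t^2-1)}.$$
Put $q=h/(t-1)$ and
$$\bar q=\frac{(t+1)(1-G(t))}{t-1}=\int\frac{t+1}{(1+s)(t+s)}\,\mu(ds).$$
Using $d=u^2+uh-1$, we obtain
$$(\log q)'=\frac{(1+u)(\bar q-q)}{d\,(t+1)}.$$
The function $\bar q$ is increasing, and $q(1+)=\bar q(1+)=2/3$. The difference $q-\bar q$ has negative derivative wherever it is positive, so it is never positive. Thus $q$ is nondecreasing in $t$. Finally, $r=2q-1-(1-G(t))/(t-1)$, and the last ratio is decreasing in $t$. $\square$

For $r\ge0$ and $1\le t\le\infty$, let
$$\Psi(r,t)=\sqrt{\frac13\Big\{(1+r)^2+\frac{1+r-r^2}{t}\Big\}\Big(1+\frac1{2t}\Big)}+r\sqrt{\frac1t-\frac1{2t^3}}.$$

**Lemma S.3.** *Suppose that Assumption A1 and (3) hold, and that $r(a)>0$. Then $S/V(\delta)\ge\Psi(r(a),t(a))^2$.*

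*Proof.* **Step 1: mixture representation.** By Khinchine's theorem, $|\varepsilon|/\delta$ has the law of $UW$, where $U$ is uniform on $(0,1)$ and $W>0$ is independent of $U$. Let $T=\sqrt{1+W^2}$. Integrating over $U$ gives
$$ER^{-3}=ET^{-1},\qquad ER^{-1}=EG(T),\qquad 2ER=ET+EG(T),\qquad ER^2-1=\tfrac13(ET^2-1).$$
By (3), $EG(T)=u$ and $ET=c:=c(a)$. Shafer's (1966) inequality, $\arctan w\ge3w/(1+2\sqrt{1+w^2})$ for $w\ge0$, gives
$$ER^{-2}=E\frac{\arctan W}{W}\ge\frac32\,E\frac1{T+1/2}.$$
For $s\ge0$, define the shifted harmonic mean $H(s)=\{E(T+s)^{-1}\}^{-1}-s>1$. Then (4) yields
$$\frac SV\ \ge\ \frac{c^2-1+\operatorname{Var}T}{3H(0)^2}\cdot\frac{H(1/2)+1/2}{H(1/2)-1}. \tag{S.1}$$

**Step 2: an upper bound on $H(3/2)$.** The function $G(t)$ is increasing and concave in the variable $1/(t+3/2)$. Indeed, its derivative in that variable is $-(t+3/2)^2G'(t)$, and
$$\frac{d}{dt}\big\{-(t+\tfrac32)^2G'(t)\big\}=2(t+\tfrac32)\int\frac{s-3/2}{(t+s)^3}\,\mu(ds).$$
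At $t=1$ the integral equals $\frac13-\frac52\cdot\frac2{15}=0$. For $t>1$ it is nonnegative, because $\{(1+s)/(t+s)\}^3$ increases in $s$.

Jensen's inequality now gives $u\le G(H(3/2))$. Hence $\tau:=H(3/2)\le t(a)$, and $\chi:=c-\tau>0$.

**Step 3: two inequalities for $H$.** Put $\Delta=H(3/2)-H(1/2)$. We claim that
$$H(0)\le\tau-\tfrac32\Delta,\qquad \Delta\operatorname{Var}T\ge\chi(\chi+\Delta). \tag{S.2}$$
By $L^2$ approximation, it suffices to treat finitely supported $T$. The rational function $E(T+s)^{-1}$ then decreases between its poles, so its zeros $-\xi_j$ are simple and interlace the poles. Partial fractions and expansion at $s=\infty$ give
$$ET-H(s)=\sum_j\frac{\nu_j}{s+\xi_j},\qquad \xi_j>1,\quad \nu_j>0,\quad \sum_j\nu_j=\operatorname{Var}T.$$
Thus $H$ is concave, which is the first claim. Chebyshev's association inequality gives
$$\sum_j\frac{\nu_j}{\xi_j+1/2}\ \sum_j\frac{\nu_j}{\xi_j+3/2}\le\operatorname{Var}T\sum_j\frac{\nu_j}{(\xi_j+1/2)(\xi_j+3/2)}=\Delta\operatorname{Var}T,$$
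which is the second. In particular, $\Delta>0$.

**Step 4: combination.** Let
$$\Phi(\tau)=\frac{3\tau^2(\tau-1)}{\tau+1/2},\qquad \Lambda(\tau)=\frac3\tau+\frac{3/2}{(\tau-1)(\tau+1/2)}.$$
By (S.2) and tangent-line bounds,
$$\frac1{H(0)^2}\ge\frac{1+3\Delta/\tau}{\tau^2},\qquad \frac{H(1/2)+1/2}{H(1/2)-1}\ge\frac{\tau+1/2}{\tau-1}\Big\{1+\frac{3\Delta/2}{(\tau-1)(\tau+1/2)}\Big\}.$$
Substitute these into (S.1), use (S.2) again, and apply the Cauchy–Schwarz inequality:
$$\frac SV\ge\frac{(c^2-1+\chi+\chi^2/\Delta)(1+\Lambda(\tau)\Delta)}{\Phi(\tau)}\ge\frac{\big(\sqrt{c^2-1+\chi}+\chi\sqrt{\Lambda(\tau)}\big)^2}{\Phi(\tau)}.$$
With $\chi=c-\tau$, the right side decreases in $\tau\in(1,c)$. We may therefore replace $\tau$ by $t=t(a)$. Then $\chi=r(t-1)$ and $c-1=(1+r)(t-1)$, and the right side equals $\Psi(r,t)^2$. $\square$

## S.2 Proofs of the Results in Section 3

### S.2.1 Proof of Theorem 1

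We drop the stars. If $\alpha=\infty$, then $V=S$. Cases I–III show that $V<S$ otherwise.

**Case I: $20/11\le a<\infty$, with no shape assumption.** This range contains $6/5\le\alpha<\infty$, so this case also proves (b).

Write $ER^{-2}=u^2(1+dx)$. Since $\operatorname{Cov}(R,R^{-1})=-d\ne0$, we have $x>0$, and the Cauchy–Schwarz inequality gives
$$ER^2\ge u^{-2}\{(1+d)^2+d/x\}.$$
The Gram determinant of $R^{-3/2},R^{-1/2},R^{1/2}$ is
$$d\,ER^{-3}-v(ER^{-2})^2+2uER^{-2}-u^3\ge0.$$
This rearranges to $ER^{-3}\ge u^3\{(1+dx)^2+dx^2\}$.

Let $z=1-u$. By Lemma S.1, $0<z<1/5$ and $d>2z^2$. Therefore
$$\begin{aligned}
(ER^{-3})^2&\ge u^6(1+8z^2x+4z^2x^2),\\
ER^2-1&\ge u^{-2}z\,(2+3z+4z^3+2z/x),\\
1-ER^{-2}&\le z(2-z)-2z^2u^2x.
\end{aligned}$$
Let $Q$ be the numerator minus the denominator on the right of (4). Multiplying out and dropping positive terms,
$$\frac{Q}{2z^2u^4}\ge10z^2+\frac1x+(u^{-2}+8z+16z^2)x+(4z+6z^2)x^2-\frac{(2-z)u^{-4}-2-3z}{2z}.$$
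The last fraction is a power series $2+8z+15z^2+25z^3+\cdots$ with positive coefficients. It is at most $2+8z+15z^2+36z^3$ on $(0,1/5]$, because this holds at $z=1/5$, where the two sides are $4.4863\ldots$ and $4.488$.

Now use $u^{-2}\ge1+2z+3z^2$ and $x^2\ge x-1/4$, and minimize over $x$:
$$\frac{Q}{2z^2u^4}\ge2\sqrt{1+14z+25z^2}-\big(2+9z+\tfrac{13}2z^2+36z^3\big).$$
The right side is concave in $z\ge0$. It vanishes at $0$ and equals $2\sqrt{4.8}-4.348>0$ at $1/5$. Hence $Q>0$.

**Case II: $0<a\le1.9$, under Assumption A1.** The function $\Psi$ increases in $r$. For $r\le1$ it decreases in $t\ge\sqrt{3/2}$, and here $t(a)\ge t(1.9)>1.7$. Lemma S.2 therefore reduces this case to finitely many evaluations.

Each row of Table S.1 records three numerical inequalities, with $t_{16}=\infty$:
$$G(t_j)<\varrho(a_j),\qquad r_j\le\frac{c(a_j)-t_j}{t_j-1},\qquad \Psi(r_j,t_{j+1})>1.$$

| $j$ | $a_j$ | $\varrho(a_j)$ | $t_j$ | $r_j$ | $\Psi(r_j,t_{j+1})\ge$ |
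|---|---|---|---|---|---|
| 1 | 1.9 | 0.807001 | 1.750 | 0.146 | 1.003 |
| 2 | 1.7 | 0.790477 | 1.835 | 0.158 | 1.003 |
| 3 | 1.5 | 0.770782 | 1.941 | 0.173 | 1.005 |
| 4 | 1.3 | 0.746878 | 2.080 | 0.190 | 1.004 |
| 5 | 1.1 | 0.717205 | 2.267 | 0.211 | 1.004 |
| 6 | 0.9 | 0.679285 | 2.534 | 0.239 | 1.003 |
| 7 | 0.7 | 0.628897 | 2.949 | 0.275 | 1.024 |
| 8 | 0.6 | 0.596792 | 3.256 | 0.298 | 1.025 |
| 9 | 0.5 | 0.558075 | 3.683 | 0.326 | 1.026 |
| 10 | 0.4 | 0.510233 | 4.315 | 0.360 | 1.024 |
| 11 | 0.3 | 0.449105 | 5.354 | 0.404 | 1.020 |
| 12 | 0.2 | 0.366984 | 7.397 | 0.464 | 1.006 |
| 13 | 0.1 | 0.246307 | 13.38 | 0.554 | 1.026 |
| 14 | 0.05 | 0.156418 | 25.04 | 0.628 | 1.002 |
| 15 | 0.01 | 0.047225 | 115.2 | 0.742 | 1.005 |

*Table S.1: Values used in Case II. The column $\varrho(a_j)$ is rounded to six decimals.*

The first two inequalities give $t(a_j)\le t_j$ and $r(a_j)\ge r_j$. Put $a_{16}=0$. For $a_{j+1}<a\le a_j$, Lemma S.2 gives $r(a)\ge r_j$ and $t(a)\le t_{j+1}$. By Lemma S.3,
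$$S/V\ge\Psi(r_j,t_{j+1})^2>1.$$

**Case III: $\alpha=0$, under Assumption A1.** Here $\sigma=E|\varepsilon|$. Compare $f_\theta$ with the family member proportional to $\exp\{-\sqrt{\zeta^2+t^2}/\sigma\}$ as $\zeta\downarrow0$.

Let $D_\zeta(t)=\sqrt{\zeta^2+t^2}-|t|\in[0,\zeta]$. For any bounded density $f$ that is continuous at $0$,
$$\int fD_\zeta=\{f(0)+o(1)\}\,\zeta^2\log(1/\zeta).$$
The change in $L$ is therefore
$$\frac{ED_\zeta(\varepsilon)}\sigma+\log\int f_\theta\, e^{-D_\zeta/\sigma}=\frac1\sigma\Big\{f_0(0)-\frac1{2\sigma}+o(1)\Big\}\zeta^2\log\frac1\zeta. \tag{S.3}$$
Minimality forces $2f_0(0)\ge1/\sigma$. Thus $V(0)\le(E|\varepsilon|)^2<S$, which completes (a).

**Proof of (c).** Rescale so that $S=1$; the best normal fit is then $\mathcal N(0,1)$. Compare it with the family member proportional to $\exp\{-t^2/2+\tilde D_\eta(t)\}$, where
$$\tilde D_\eta(t)=t^2/2-(\sqrt{1+\eta t^2}-1)/\eta.$$
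We have $0\le\tilde D_\eta/\eta\le t^4/8$, and $\tilde D_\eta/\eta\to t^4/8$ as $\eta\downarrow0$. By dominated convergence, the log-normalizer increases by $3\eta/8+o(\eta)$. By Fatou's lemma, $\liminf E\tilde D_\eta(\varepsilon)/\eta>3/8$. Hence $L$ strictly decreases for small $\eta$. $\square$

### S.2.2 Proof of Theorem 2

We condition on the predictors throughout, and use the following maximal inequality. If $g_1,\dots,g_n$ are continuous functions of bounded variation on a compact interval, and $\varsigma_i$ are independent fair signs, then
$$E\sup\Big|\sum_i\varsigma_ig_i\Big|\le C\Big\{\sum_i\|g_i\|_\infty\big(\|g_i\|_\infty+\mathrm{TV}(g_i)\big)\Big\}^{1/2}. \tag{S.4}$$
Indeed, $\sum_i\{g_i(\delta)-g_i(\delta')\}^2$ is bounded by the increment of a monotone function with total increase $2\sum_i\|g_i\|_\infty\mathrm{TV}(g_i)$. Dudley's entropy bound then gives (S.4).

**Step 1: a quadratic approximation, uniform in $\delta\in[0,\infty]$.** Let $Z_n(\delta)=n^{-1/2}\sum_i\mathbf x_i\psi_\delta(\varepsilon_i)$. Since $\psi_\delta(t)$ is monotone in $\delta$ and bounded in absolute value by $1+|t|$, (S.4) gives $\sup_\delta\|Z_n(\delta)\|=O_P(1)$.

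Fix $\mathbf b\in\mathbb R^p$ and put $v_i=\mathbf x_i^T\mathbf b/\sqrt n$. Assumption A2 implies $\max_i|v_i|\to0$. Let
$$g_i(\delta)=\ell_\delta(\varepsilon_i-v_i)-\ell_\delta(\varepsilon_i)+v_i\psi_\delta(\varepsilon_i)=\int_0^{v_i}\{\psi_\delta(\varepsilon_i)-\psi_\delta(\varepsilon_i-s)\}\,ds.$$
Then $\|g_i\|_\infty+\mathrm{TV}(g_i)\le C|v_i|(1+|\varepsilon_i|)$. Also $\|g_i\|_\infty\le|v_i|\,\omega_n(\varepsilon_i)$, where $\omega_n(t)\le C(1+|t|)$ and $\omega_n(t)\to0$ for $t\ne0$, by joint continuity of $\psi_\delta(t)$. Symmetrization, (S.4) and dominated convergence give
$$\sup_\delta\Big|\sum_i(g_i-Eg_i)\Big|=o_P(1).$$

Next, $B_\delta(v)=\int f_0(t+v)\,d\psi_\delta(t)$ is positive and jointly continuous at each point of $[0,\infty]\times\{0\}$. Away from $\delta=0$ this follows from $B_\delta(v)=E\psi_\delta'(\varepsilon-v)$. Near $\delta=0$ it follows from
$$B_\delta(v)=\sqrt{1+\delta^2}\int f_0(v+\delta s)(1+s^2)^{-3/2}ds.$$
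Hence $Eg_i(\delta)=\frac12v_i^2\{B_\delta+o(1)\}$ uniformly. It also follows that $V$ is continuous and positive on $[0,\infty]$.

Let $\Theta_1=[0,\infty]\times[1/M,M]$. Uniformly in $\theta\in\Theta_1$,
$$\mathcal L_n(\mathbf b,\theta):=\sum_i\log\frac{f_\theta(\varepsilon_i)}{f_\theta(\varepsilon_i-v_i)}=k_\theta\big\{\tfrac12B_\delta\mathbf b^T\Gamma\mathbf b-\mathbf b^TZ_n(\delta)\big\}+o_P(1).$$
The left side is convex in $\mathbf b$. The finite-grid argument of Pollard (1991) makes the approximation uniform on compact sets of $\mathbf b$. Convexity along rays then gives $\mathcal L_n(\mathbf b,\theta)\ge\|\mathbf b\|-O_P(1)$, uniformly on $\mathbb R^p\times\Theta_1$.

**Step 2: integrating out $\boldsymbol\beta$.** Take $M$ large enough that $\Theta_1$ is a neighborhood of $\Theta_*$. Let $w_n(d\theta)\propto\prod_if_\theta(\varepsilon_i)\,\pi(d\theta)$ be a probability measure on $\Theta_1$. It depends only on the magnitudes $|\varepsilon_i|$. By the uniform law of large numbers, $w_n$ concentrates on every neighborhood of $\Theta_*$, and its normalizing constant is $\exp\{-n(\min L+o_P(1))\}$.

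Step 1 at $\alpha=0$ gives $\inf_{\boldsymbol\beta}\sum_i|y_i-\mathbf x_i^T\boldsymbol\beta|\ge nE|\varepsilon|/2$ with probability tending to one. By (1), the likelihood is then at most
$$\exp\big[n\{C-\log\sigma-E|\varepsilon|/(2\sigma)\}\big].$$
For large $M$, this is below $\exp\{-n(\min L+1)\}$ outside $\Theta_1$. Since the prior has a finite mean, that region contributes $o_P(n^{-1/2})$ to the posterior mean. Integrating the approximation of Step 1 over $\mathbf b$ now gives
$$\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)=\frac{\int B_\delta^{-1}\Gamma^{-1}Z_n(\delta)\,J_n(\theta)\,w_n(d\theta)}{\int J_n(\theta)\,w_n(d\theta)}+o_P(1), \tag{S.5}$$
where $J_n=(k_\theta B_\delta)^{-p/2}\exp\{k_\theta Z_n^T\Gamma^{-1}Z_n/(2B_\delta)\}$. Note that $\sup_{\Theta_1}|\log J_n|=O_P(1)$.

**Step 3: ties.** Let $\theta\ne\theta'$ be points of $\Theta_*$. The function $\log(f_\theta/f_{\theta'})$ is analytic and nonconstant on $(0,\infty)$, so it is nonconstant on the support of $|\varepsilon|$. We can therefore choose neighborhoods $\mathcal U,\mathcal U'$ of the two points, disjoint intervals $I_0,I_1$ of equal positive probability, and $\zeta>0$, with the following property. Moving one magnitude from any point of $I_0$ to any point of $I_1$ increases $\log\{w_n(\mathcal U)/w_n(\mathcal U')\}$ by at least $\zeta$.

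We apply the antichain argument of Erdős (1945). Condition on which magnitudes lie in $I_0\cup I_1$, on the other magnitudes, and on one candidate value in each interval for each remaining index. What is left is a set of fair coins whose number is of order $n$. For fixed $C$, the event $|\log\{w_n(\mathcal U)/w_n(\mathcal U')\}|\le C$ is a union of at most $1+2C/\zeta$ antichains. By Sperner's theorem its probability tends to zero. Hence $w_n(\mathcal U)\,w_n(\mathcal U')\to0$ in probability.

By compactness, $w_n\otimes w_n$ concentrates near the diagonal of $\Theta_*^2$. Fix a metric on $\Theta_1$, and let $\theta_n$ be a measurable minimizer over $\Theta_*$ of the $w_n$-mean distance. Then $w_n$ concentrates around $\theta_n$, which is a function of the magnitudes.

**Step 4: the limit law.** Given the magnitudes, the signs of the errors are independent and fair. Apply (S.4) to $n^{-1/2}x_{ij}\{\psi_\delta(|\varepsilon_i|)-\psi_{\delta_n}(|\varepsilon_i|)\}$ on a small interval around $\delta_n$. Dominated convergence shows that $Z_n$ is asymptotically equicontinuous there. Thus (S.5) equals
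$$B_{\delta_n}^{-1}\Gamma^{-1}Z_n(\delta_n)+o_P(1).$$

By continuity in $\delta$ and the envelope $(1+|\varepsilon|)^2$, we have $n^{-1}\sum_i\mathbf x_i\mathbf x_i^T\psi_\delta^2(\varepsilon_i)\to\Gamma E\psi_\delta^2(\varepsilon)$ in probability, uniformly in $\delta$. Also $\max_i\|\mathbf x_i\|(1+|\varepsilon_i|)=o_P(\sqrt n)$. The Lindeberg theorem, applied conditionally, gives the normal limit.

The bounds on $V(\delta_n)$ follow from Theorem 1 and the compactness of $\Theta_*$. The last assertion follows because $D$ is star-shaped about the origin and its boundary is Lebesgue-null. $\square$

### S.2.3 Proof of Theorem 3

**(a)** Use the notation of Lemma S.3, for an arbitrary $\delta\in(0,\infty)$. Since $R\le T$, Jensen's inequality gives
$$ER^{-3}\ge(ET)^{-1},\qquad ER^2-1\ge\tfrac13\{(ET)^2-1\},\qquad 1-ER^{-2}\le1-(ET)^{-2}.$$
So (4) is at least $1/3$. The endpoints $\delta=0,\infty$ follow by continuity.

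For the converse, let $\varepsilon$ be uniform on $[-N,N]$. If $\alpha\ge1$, then $\ell_\alpha(t)\ge\sqrt2|t|-3$, so $L(\alpha,1)\ge N/\sqrt2-C$. Since $L(0,1)=N/2+\log2$, we have $\alpha_*<1$ for large $N$. With $W=N/\alpha_*\in(N,\infty]$,
$$\frac S{V(\alpha_*)}=\frac{1}{3(1+W^{-2})(1-W^{-1}\arctan W)}\to\frac13.$$

**(b)** Let $\varepsilon$ be symmetric, with $|\varepsilon|=N^2$ with probability $1/N$ and $|\varepsilon|=1$ otherwise. A Laplace fit gives $\min L\le\log N+C$. By (2), $\sigma_*\asymp N$, and then $\ell_{\alpha_*}(N^2/\sigma_*)=O(N)$.

For every fixed $A$ we have $\ell_\alpha(t)\ge A|t|-C_A$ when $\alpha\ge A$. It follows that $\alpha_*=O(1)$. Also $\alpha_*>0$: here $ED_\zeta(\varepsilon)=O(\zeta^2)$, so the left side of (S.3) is negative for small $\zeta$.

By (3),
$$\varrho(a)\ge(1-1/N)\,\delta_*/\sqrt{1+\delta_*^2}.$$
The left side is bounded away from $1$, so $\delta_*=O(1)$ and $a\asymp\delta_*/N$. Since $\varrho(a)\sim a\log(1/a)$, the same inequality gives $\log(1/a)\ge N/C$. Thus $\delta_*$ is exponentially small in $N$.

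Finally, $R\ge1/\delta_*$ implies $V(\delta_*)\ge\delta_*^{-4}/2$ for large $N$, whereas $S\le N^3+1$. $\square$

### S.2.4 Proof of Theorem 4

Let $U_N$ be the uniform law on $[-N,N]$, and let
$$P_N=(1-\kappa N^{-4})\,U_1+\kappa N^{-4}\,U_N,$$
where $\kappa>2/3$ is chosen below. Limits are taken as $N\to\infty$.

**Step 1: localization.** Let $e^{-\phi(t^2)}$ be any member of (5) that fits $P_N$ at least as well as the best normal density. The function $\phi$ is concave and increasing. Hence
$$E_{U_1}\phi(t^2)\le E_{P_N}\phi(t^2)\le L_0+o(1),$$
where $L_0$ is the cross-entropy of the best normal fit to $U_1$, namely $\mathcal N(0,1/3)$.

Let $l$ be the affine function with $l(1)=\phi(1)$ and $E_{U_1}l(t^2)=E_{U_1}\phi(t^2)$. It is increasing. The convex function $D=l-\phi$ is nonnegative on $[1,\infty)$. On $[0,1]$ it is first nonnegative and then nonpositive, and $D(t^2)$ has mean zero under $U_1$. Evaluating all functions at $t^2$ and integrating over $t\in\mathbb R$, we get $\int e^{-l}D\ge0$. Therefore
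$$1=\int e^{-l}e^{D}\ \ge\ \int e^{-l}+\int e^{-l}(e^D-1-D).$$

The normal density proportional to $e^{-l}$ has cross-entropy under $U_1$ at most $L_0+\log\int e^{-l}+o(1)$, and at least $L_0$. So $\int e^{-l}\to1$, this normal density tends to $\mathcal N(0,1/3)$, and $D\to0$ locally in measure. By concavity, $\phi'(s)=\lambda g'(\eta s)\to3/2$ for each $s>0$. Thus $g'(\eta)/g'(2\eta)\to1$, and Assumption B1 forces $(\eta,\lambda)\to(0,3)$.

Near $(0,3)$ the densities are bounded by $C(1+|t|)^{-10}$, because $g(\eta s)/\eta$ decreases in $\eta$ and $g$ grows at least logarithmically. The cross-entropy is therefore continuous there, so minimizers exist for large $N$. The same bound justifies the differentiations and limits below.

**Step 2: the likelihood equations.** The kurtosis of $P_N$ tends to $9(1+\kappa)/5>3$. As in Theorem 1(c), every minimizer has $\eta>0$.

Put $j(s)=g(s)-sg'(s)$. For $s>0$ we have $0<j(s)<\min(s^2/4,\,s/2)$, and
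$$j(s)=s^2/4-\gamma s^3/3+O(s^4).$$
The two likelihood equations imply that $j(\eta t^2)$ has the same mean under $P_N$ as under the fitted density.

Let $Z\sim U_1$, $\vartheta=\eta N^2$ and $J(\vartheta)=\vartheta^{-2}Ej(\vartheta Z^2)$. Dividing the moment identity by $\eta^2$ gives
$$\kappa J(\vartheta)\to\frac1{12}-\frac1{20}=\frac1{30}. \tag{S.6}$$
The function $J$ is continuous and less than $1/20$, with $J(0+)=1/20$ and $J(\infty)=0$. Given $\vartheta_0>0$, we may therefore take $\kappa$ so close to $2/3$ that $\vartheta$ eventually stays in a compact subset of $(0,\vartheta_0)$.

**Step 3: the variance.** The score is proportional to $\psi(t)=2tg'(\eta t^2)$. Its derivative is uniformly bounded, since convexity of $g'$ gives $s|g''(s)|\le1/2$. Let
$$m(s)=s\{1-4g'(s)^2\}=2s^2-(1+2\gamma)s^3+O(s^4).$$
Under $P_N$,
$$E\psi'=1-\eta+o(\eta),\qquad E\psi^2=S-\eta\big\{\tfrac25+\kappa\vartheta^{-2}Em(\vartheta Z^2)+o(1)\big\}.$$
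Using $S\to1/3$ and (S.6),
$$\frac{V-S}{\eta}=\frac4{15}-\frac{\kappa}{\vartheta^2}Em(\vartheta Z^2)+o(1)=\frac\kappa{\vartheta^2}\,E(8j-m)(\vartheta Z^2)+o(1).$$
Finally,
$$8j(s)-m(s)=(1-2\gamma/3)\,s^3+O(s^4).$$
When $\gamma<3/2$, this is positive on $(0,\vartheta_0)$ for a small enough $\vartheta_0$. Hence $V>S$ at every minimizer, for all large $N$. $\square$
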